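# Optimal Binomial-Tail Generalization Bounds for the Randomized Algorithm built on Catoni's Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case overfitting probability of a classifier drawn once from Catoni's posterior. For every sample size $n$ and inverse temperature $\gamma$, the probability of drawing a classifier with risk at least $p$ and at most $k$ training errors is at most twice an explicit binomial tail. There are problems on which it approaches that tail, and the factor two improves to $1+o(1)$, uniformly in all the parameters, as the tail tends to zero. The tail is the one that Differential Privacy (DP) would give if the privacy parameter of the algorithm were $\gamma/n$ instead of $2\gamma/n$.

## 1 Introduction

For a classifier chosen independently of the data, the binomial tail gives the exact confidence bound of Clopper and Pearson [1]. Oneto, Ridella and Anguita [2] carried this bound over to the algorithm that draws one classifier from Catoni's posterior [3], which they call CDP. Using the privacy of CDP and a theorem of [4], they showed that the Clopper–Pearson bound of level $\delta$ fails with probability at most $3\sqrt\delta$, provided that $\gamma\le\sqrt{n\ln(1/\delta)/8}$ [2, Theorem 6].

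Later work removed the restriction on $\gamma$. Maurer [5], improving on [6], bounded the generalization gap by $\gamma/n+\sqrt{\ln(1/\delta)/(2n)}$. For the hard loss, a sharper result follows from the conditioning argument of Jung et al. [7], as refined by Steinke, Nasr and Jagielski [8]. It gives a binomial tail in which the odds of an error are multiplied by $e^{-2\gamma/n}$, and no argument based only on the privacy parameter can do better. Bounds such as [9] also use the prior volume of good classifiers, and are not comparable with those studied here.

We prove that the correct multiplier is $e^{-\gamma/n}$, and that the resulting binomial tail is the worst-case overfitting probability up to a factor of at most two (Theorem 3). The factor tends to one for small tails. This precision is out of reach of Chernoff-type arguments, which can lose a factor of order $\sqrt n$, so we bound the probability of each error count separately. We then derive a Clopper–Pearson bound in the form of [2, Theorem 6], valid for all $\gamma$, which fails with probability at most $\delta$ times logarithmic factors (Theorem 4). Finally, we show that in this form a constant factor is impossible (Theorem 5).

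## 2 Differential Privacy, Resampling and Generalization

Let $\boldsymbol S$ be a dataset of $n$ i.i.d. examples from $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $\ell:\mathcal F\times\mathcal Z\to\{0,1\}$ be the hard loss, assumed jointly measurable. A classifier $f$ has risk $L(f)=\mathbb E\,\ell(f,\boldsymbol Z)$ and makes $K_f(s)=\sum_i\ell(f,z_i)$ errors on $s=(z_1,\dots,z_n)$. We write $\boldsymbol F$ for the output of a randomized algorithm and $\boldsymbol K=K_{\boldsymbol F}(\boldsymbol S)$. Define

$$b(k;a)=\binom nk a^k(1-a)^{n-k},\qquad B(k;a)=\sum_{i\le k}b(i;a),\qquad \varphi_\epsilon(p)=\frac{pe^{-\epsilon}}{1-p+pe^{-\epsilon}}.$$

The map $\varphi_\epsilon$ multiplies the odds $o_p=p/(1-p)$ by $e^{-\epsilon}$. We denote by $\mathtt{kl}[q\|p]$ the binary Kullback–Leibler divergence and by $\Phi$ the standard normal distribution function, and we set $t_\delta=\Phi^{-1}(1-\delta)$.

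An algorithm is $\epsilon$-DP if replacing one example changes the density of its output by a factor of at most $e^\epsilon$. The next result is proved in [8, Proposition 5.1] for uniform bits. We repeat the argument in our setting.

**Theorem 1** ([7, 8])**.** *For an $\epsilon$-DP algorithm, $\mathbb P\{\boldsymbol K\le k\mid \boldsymbol F=f\}\le B(k;\varphi_\epsilon(L(f)))$ for all $k$ and almost all $f$.*

*Proof.* Given $\boldsymbol F=f$, the density of $\boldsymbol S$ relative to its unconditional law changes by a factor of at most $e^\epsilon$ when one example is replaced. Given also the other examples, the odds that $f$ errs on the $i$-th one are therefore at least $e^{-\epsilon}o_{L(f)}$. Revealing the errors one at a time shows that their sum stochastically dominates the stated binomial. ∎

Theorem 1 is optimal among $\epsilon$-DP algorithms. Take inputs uniform on $N$ points and constant labels. Output a classifier that errs independently at each point, with probability $\varphi_\epsilon(p')$ at the sampled points and $p'$ elsewhere. This algorithm is $\epsilon$-DP. Letting $N\to\infty$ and then $p'\downarrow p$ gives $\mathbb P\{L(\boldsymbol F)\ge p,\boldsymbol K\le k\}\to B(k;\varphi_\epsilon(p))$.

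We also recall two estimates of the binomial tail.

**Theorem 2** ([10, 11])**.** *For integers $0\le k<n$ and $k/n\le a<1$,*
$$\Phi\Big(-\sqrt{2n\,\mathtt{kl}[k/n\|a]}\Big)\le B(k;a)\le e^{-n\,\mathtt{kl}[k/n\|a]}.$$

In particular $B(k;k/n)\ge 1/2$ and, by symmetry, $1-B(k-1;k/n)\ge1/2$. It follows that $B(k;a)\ge1/2$ whenever $k\ge na$.

To go beyond privacy we use resampling. For $u\ge1$, let $T_uY(s)$ be the expectation of $Y$ after each example of $s$ has independently been kept with probability $1/u$ and otherwise replaced by a fresh one. On a finite space, the next lemma follows from the theorem of Leinster and Meckes that maximum diversity does not depend on its order [12, Theorem 6.1]. We give a direct proof.

**Lemma 1.** *Let $Y\ge0$ be a bounded function of the dataset, and let $W$ be a function of the dataset bounded below by a positive constant. Let $\nu$ be a measure on $[1,\infty)$ with mass $0<|\nu|<\infty$. If $\int T_uY\,d\nu(u)\le W$, then $\mathbb E[Y/W]\le1/|\nu|$.*

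*Proof.* Put $X=Y/W$. Draw $u$ from $\nu/|\nu|$, and obtain $\boldsymbol S'$ by resampling $\boldsymbol S$ with parameter $u$. The pair $(\boldsymbol S,\boldsymbol S')$ is exchangeable. Primes will denote evaluation at $\boldsymbol S'$.

The operator $T_{\sqrt u}$ is self-adjoint, preserves expectations and has square $T_u$. Hence $\mathbb E[X\,T_uX]=\mathbb E[(T_{\sqrt u}X)^2]\ge(\mathbb EX)^2$ for every $u$, and
$$(\mathbb EX)^2\le\mathbb E[XX']\le\mathbb E\Big[\frac{YY'}2\Big(\frac1{W^2}+\frac1{W'^2}\Big)\Big]=\mathbb E\Big[\frac{Y\,\mathbb E[Y'\mid\boldsymbol S]}{W^2}\Big]\le\frac{\mathbb EX}{|\nu|}.\qquad∎$$

## 3 Binomial tails for the CDP algorithm

Fix $\gamma>0$ and a probability measure $\mu$ on $\mathcal F$ that does not depend on the dataset. Put $\eta=\gamma/n$ and $\theta=1-e^{-\eta}$. Given $s$, CDP draws $\boldsymbol F$ from
$$\frac{e^{-\eta K_f(s)}\,\mu(df)}{W(s)},\qquad W(s)=\int e^{-\eta K_f(s)}\mu(df)\ge e^{-\gamma}.$$
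It is $2\eta$-DP [2, Theorem 5]. By a *problem* we mean a choice of data distribution, $\mathcal F$ and $\mu$. Our main result is the following.

**Theorem 3.** *Let $\gamma>0$, $0<p<1$ and $0\le k<n$. Put $r=\varphi_{\gamma/n}(p)$ and $\beta=B(k;r)$. Let $P^*$ be the supremum, over all problems, of $\mathbb P\{L(\boldsymbol F)\ge p,\ \boldsymbol K\le k\}$ for CDP. Then*
$$\beta\le P^*\le2\beta .$$
*If $k=0$, then $P^*=\beta$. If $k\le nr$ and $\Delta=\beta+(\pi n\,\mathtt{kl}[k/n\|p])^{-1/2}$ is less than $1$, then*
$$P^*\le\frac{\beta}{1-\Delta}.$$
*In particular, $P^*/\beta\to1$ as $\beta\to0$, uniformly in $n,\gamma,p,k$.*

Before proving it, we describe how resampling acts on a single classifier $f$ of risk $\lambda\in(0,1)$. On functions of $j=K_f(s)$ we have $T_u=e^{(\ln u)G}$, where
$$Gh(j)=(n-j)\lambda\,[h(j+1)-h(j)]+j(1-\lambda)\,[h(j-1)-h(j)].$$
Thus, with $D=u\partial_u+G$,
$$u\partial_u(T_uh_u)=T_uDh_u. \tag{1}$$
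Define
$$A_\lambda(u)=1-\frac{u\theta(1-\lambda)}{1-\theta\lambda},\qquad C_\lambda(u)=1+\frac{u\theta\lambda}{1-\theta\lambda},\qquad w_{\lambda,u}(j)=A_\lambda(u)^j\,C_\lambda(u)^{n-j}.$$
Both $A_\lambda$ and $C_\lambda$ increase with $\lambda$, and $\lambda A_\lambda+(1-\lambda)C_\lambda=1$. So $w_{\lambda,u}$ is a product of $n$ factors of mean one, one for each example. Resampling divides the deviation of each factor from one by $u$, and therefore
$$T_uw_{\lambda,u}(j)=w_{\lambda,1}(j)=\frac{e^{-\eta j}}{(1-\theta\lambda)^n},\qquad Dw_{\lambda,u}=0. \tag{2}$$
The second identity follows from the first and (1), since the matrix $T_u$ is invertible.

The main step is to find one mixture of resampling operators that works for all classifiers of risk at least $p$.

**Lemma 2.** *Let $0<p<1$, $r=\varphi_\eta(p)$, and let $k$ be an integer with $0\le k\le nr$. There is a finite measure $\nu$, depending only on $n,\gamma,p,k$, such that*
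$$\int T_u\mathbf 1\{K_f=k\}\,d\nu(u)\le e^{-\eta(K_f-k)}\quad\text{whenever }p\le L(f)<1. \tag{3}$$
*Its mass is $m_k/b(k;r)$, where $m_0=1$ and, for $k\ge1$,*
$$m_k\ge\max\Big\{\frac12,\ 1-B(k-1;r)-\frac1{\sqrt{\pi n\,\mathtt{kl}[k/n\|p]}}\Big\}.$$

*Proof.* Write $\lambda=L(f)$, $q=k/n$, $\bar u=p/(p-r)$, and
$$a=a(u)=pA_p(u)=p-u(p-r).$$
As $u$ runs from $1$ to $\bar u$, $a$ decreases from $r$ to $0$. On this range $A_\lambda\ge A_p\ge0$, $\;1-a=(1-p)C_p$, and $u\,a'(u)=-(p-a)$.

If $k=0$, then $w_{\lambda,\bar u}\ge0$ and
$$\frac{w_{\lambda,\bar u}(0)}{w_{\lambda,1}(0)}=(1+(\bar u-1)\theta\lambda)^n\ge(1+(\bar u-1)\theta p)^n=(1-r)^{-n}.$$
By (2), the point mass $(1-r)^{-n}$ at $\bar u$ satisfies (3).

From now on let $k\ge1$ and $1\le u<\bar u$. Note that $k<n$, because $r<1$.

*Step 1: a test function.* Put
$$c(u)=\frac{w_{p,u}(k)}{w_{p,1}(k)}=\frac{b(k;a)}{b(k;r)},\qquad \kappa=-\frac{uc'}{c}=\frac{k(p-a)}a-\frac{(n-k)(p-a)}{1-a}=\frac{n(p-a)(q-a)}{a(1-a)}.$$
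The quantity $u\partial_u\ln w_{\lambda,u}(k)=n-k/A_\lambda-(n-k)/C_\lambda$ increases with $\lambda$. Consequently,
$$c(u)/w_{\lambda,u}(k)\ \text{ is nonincreasing in }u. \tag{4}$$
Let $\sigma=C_\lambda/A_\lambda$ and $y=\max\{1,o_a/o_q\}$, and define
$$h_u(j)=\begin{cases}c\,\sigma^{k-j},& j\ge k,\\ c\,\min\{y,\sigma\}^{k-j},& j<k.\end{cases}$$
Since $c\,\sigma^{k-j}=c\,w_{\lambda,u}(j)/w_{\lambda,u}(k)$ and $c(1)=1$, (2) and (4) give
$$D(c\,\sigma^{k-j})\le0,\qquad 0\le T_uh_u(j)\le e^{-\eta(j-k)}. \tag{5}$$

*Step 2: the sign of $Dh_u$.* The function $h_u$ is locally Lipschitz in $u$, so it suffices to work at almost every $u$. For $j>k$, (5) gives $Dh_u(j)\le0$.

Let $j<k$. At almost every $u$, the value and derivative of $\min\{y,\sigma\}$ are either those of $\sigma$ or those of $y$. In the first case (5) applies again. In the second, we use $y\ge1$, $y'\le0$ and $\lambda\ge p$ to get
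$$\begin{aligned}\frac{Dh_u(j)}{h_u(j)}&=-\kappa+(k-j)\frac{uy'}y-(n-j)\lambda\Big(1-\frac1y\Big)+j(1-\lambda)(y-1)\\&\le-\kappa-(n-k)p\Big(1-\frac1y\Big)+k(1-p)(y-1).\end{aligned}$$
For $a\le q$ the last expression is $-\kappa\le0$. For $a>q$ it equals
$$-\kappa-\frac{np(a-q)}a+\frac{n(1-p)(a-q)}{1-a}=0.$$

Finally, let $j=k$. We have $h_u(k-1)\le cy$ and
$$\lambda(1-1/\sigma)=1-1/C_\lambda\ge1-1/C_p=(p-a)/(1-a).$$
Hence
$$\frac{Dh_u(k)}c\le-\kappa-\frac{(n-k)(p-a)}{1-a}+k(1-p)(y-1)=-\frac{k(p-a)}a\,(1-R(a)),$$
where $R(a)=(y-1)/(o_p/o_a-1)$. This bound does not involve $\lambda$.

*Step 3: the measure.* The function $R$ is continuous and nondecreasing on $(0,r]$, and it vanishes on $(0,q]$. Let $a_0=a(u_0)$ be the largest $a\le r$ with $R(a)\le1$. Then $a_0\ge q$. On $[u_0,\bar u)$ set
$$d\nu=c\,\frac{k(p-a)}a\,(1-R(a))\,\frac{du}u .$$
Integrate (1) from $u_0$ to $u_1<\bar u$, use Step 2 and $T_{u_1}h_{u_1}\ge0$, and let $u_1\uparrow\bar u$. This gives
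$$\int T_u\mathbf 1\{K_f=k\}\,d\nu\le T_{u_0}h_{u_0},$$
and (3) follows from (5). Changing variables from $u$ to $a$ shows that $|\nu|=m_k/b(k;r)$, with
$$m_k=\int_0^rg(a)\,(1-R(a))_+\,da,\qquad g(a)=\frac ka\,b(k;a)=-\partial_aB(k-1;a).$$

*Step 4: its mass.* The function $g$ is a probability density on $(0,1)$, and
$$m_k\ge\int_0^qg=1-B(k-1;q)\ge\frac12.$$

For the other estimate put $\tau=\sqrt{o_p/o_q}>1$. For $a>q$ we have $R=(y-1)/(\tau^2/y-1)$. Considering $y\le\tau$ and $y>\tau$ separately gives $\min\{1,R\}\le(y-1)/(\tau-1)$. Moreover, $g(a)(o_a/o_q-1)=-\partial_ab(k;a)$. Therefore
$$1-m_k=\int_r^1g+\int_q^rg\min\{1,R\}\le B(k-1;r)+\frac{b(k;q)}{\tau-1}.$$
Stirling's formula gives $b(k;q)\le(2\pi nq(1-q))^{-1/2}$. Also, $\mathtt{kl}[q\|p]=\ln(1-q+q\tau^2)-2q\ln\tau$. This expression vanishes at $\tau=1$, and its derivative in $\tau\ge1$ is
$$\frac{2q(1-q)(\tau^2-1)}{\tau(1-q+q\tau^2)}\le4q(1-q)(\tau-1).$$
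So $\mathtt{kl}[q\|p]\le2q(1-q)(\tau-1)^2$, and $b(k;q)/(\tau-1)\le(\pi n\,\mathtt{kl}[q\|p])^{-1/2}$. ∎

*Proof of Theorem 3.* The event $\{L(\boldsymbol F)=1,\boldsymbol K<n\}$ has probability zero, because the posterior has a bounded density with respect to $\mu$. For an integer $0\le i\le nr$ put
$$Y=e^{-\eta i}\int\mathbf 1\{p\le L(f)<1,\ K_f=i\}\,\mu(df).$$
Take $\nu$ from Lemma 2 at level $i$. Integrating (3) over $f$ gives $\int T_uY\,d\nu\le W$. By Lemma 1,
$$\mathbb P\{L(\boldsymbol F)\ge p,\ \boldsymbol K=i\}=\mathbb E[Y/W]\le b(i;r)/m_i. \tag{6}$$
If $k\le nr$, then $m_i\ge\max\{1/2,1-\Delta\}$ for all $i\le k$, and $m_0=1$. Summing (6) proves the upper bounds. If $k>nr$, then $2\beta\ge1$.

If $\beta<1/2$, then $k<nr$, and Theorem 2 gives $n\,\mathtt{kl}[k/n\|p]\ge n\,\mathtt{kl}[k/n\|r]\ge t_\beta^2/2$. Hence $\Delta\le\beta+1/t_\beta$, which tends to zero with $\beta$.

For the lower bound we use a binomial version of Derrida's random energy model [13]. Let $x\in\{0,1\}^N$ have independent Bernoulli$(p)$ coordinates, let the label be $+1$, and let $\mu$ be uniform on the classifiers $f_l(x)=1-2x_l$. All of them have risk $p$, and their error counts are independent binomials. By the law of large numbers and bounded convergence, as $N\to\infty$,
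$$\mathbb P\{\boldsymbol K\le k\}\to\frac{\sum_{i\le k}e^{-\eta i}b(i;p)}{\sum_{i\le n}e^{-\eta i}b(i;p)}=\beta.\qquad∎$$

We now pass to confidence bounds. Let $\mathtt Q[\,\cdot\,;v,w]$ be the quantile function of the Beta$(v,w)$ law. For $k<n$ put
$$U(k,\delta)=\varphi_{-\gamma/n}\big(\mathtt Q[1-\delta;k+1,n-k]\big),$$
and let $U(n,\delta)=\infty$. This is the Clopper–Pearson bound with its odds multiplied by $e^{\gamma/n}$. For $k<n$ it satisfies $B(k;\varphi_\eta(U(k,\delta)))=\delta$.

**Corollary 1.** *For CDP with any $\gamma>0$, any $k<n$, and levels $\delta,\delta_0,\dots,\delta_n\in(0,1)$,*
$$\mathbb P\{\boldsymbol K\le k,\ L(\boldsymbol F)\ge U(k,\delta/2)\}\le\delta,\qquad \mathbb P\{L(\boldsymbol F)\ge U(\boldsymbol K,\delta_{\boldsymbol K})\}\le2\sum_{i<n}\delta_i.$$
*Conversely, if $V$ is nondecreasing and $\mathbb P\{L(\boldsymbol F)>V(\boldsymbol K)\}\le\delta$ on every problem, then $V(k)\ge U(k,\delta)$ for all $k<n$.*

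*Proof.* The first two claims follow from Theorem 3 and a union bound. If $\max\{0,V(k)\}<p<U(k,\delta)$, then the worst-case failure probability of $V$ is at least $B(k;\varphi_\eta(p))>\delta$. ∎

The union bound over the $n$ error counts can be replaced by a geometric grid, as in the peeling argument of [14]. This gives the counterpart of [2, Theorem 6].

**Theorem 4.** *Let $\gamma>0$ and $0<\delta<1/2$. Put $x=t_\delta^2/2$, so that $x\le\ln(1/\delta)$, and*
$$\Lambda=\max\Big\{0,\ 1+\big(x+\tfrac12\big)\frac\gamma n+\ln\Big(\gamma\sqrt{x/n}\Big)\Big\}.$$
*Then CDP satisfies*
$$\mathbb P\{L(\boldsymbol F)\ge U(\boldsymbol K,\delta)\}\le(2+x\Lambda)e^{1-x}\le7(1+t_\delta)(2+x\Lambda)\,\delta .$$

*Proof.* Classifiers of risk $0$ or $1$ contribute probability zero. For any other $f$, write $\lambda=L(f)$ and $r=\varphi_\eta(\lambda)$. If $\lambda\ge U(K_f,\delta)$, then $B(K_f;r)\le\delta$. By Theorem 2, $K_f<nr$ and $n\,\mathtt{kl}[K_f/n\|r]\ge x$. We may therefore restrict attention to those $f$ for which some $q=q_f\in[0,r)$ solves $n\,\mathtt{kl}[q\|r]=x$, and bound the probability that $\boldsymbol K\le nq_{\boldsymbol F}$.

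Consider first the classifiers with $\gamma(r-q)\le1$. The function $I(t)=\mathtt{kl}[q\|\max\{q,\varphi_t(r)\}]$ has derivative $-(\varphi_t(r)-q)_+\ge-(r-q)$ for $t\ge0$. Thus $nI(\eta)\ge x-1$. Since $\varphi_{2\eta}(\lambda)=\varphi_\eta(r)$, Theorems 1 and 2 show that these classifiers contribute at most $e^{1-x}$ in total.

For the remaining classifiers put $v_f=(r-q)/(\lambda-r)$. From the identities
$$\lambda-r=\theta\lambda(1-r)=2\sinh(\eta/2)\sqrt{\lambda(1-\lambda)r(1-r)}$$
we obtain
$$\theta r(1-r)\le\lambda-r\le\sinh(\eta/2)\sqrt{r(1-r)}.$$
We also have the elementary estimates
$$\frac{(r-q)^2}{2r(1-q)}\le\mathtt{kl}[q\|r]\le\frac{(r-q)^2}{r(1-r)},\qquad \mathtt{kl}[q\|r]\ge(r-q)\Big(\ln\frac{1-q}{1-r}-1\Big).$$
Since $r-q>1/\gamma$, the two lower estimates give $(r-q)/r<2x\eta(1-q)$ and $(1-q)/(1-r)<e^{1+x\eta}$. Altogether,
$$\frac{\sqrt{x/n}}{\sinh(\eta/2)}\le v_f<\frac{2x\eta\,e^{1+x\eta}}\theta .$$
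The ratio of these endpoints is at most $e^\Lambda$. So at most $\lceil x\Lambda\rceil$ intervals $[v,ve^{1/x})$ cover all the values $v_f$.

Fix one interval and a classifier with $v_f$ in it. Then $a=r-v(\lambda-r)\in[q,r)$, and
$$\frac{w_{\lambda,1+v}(j)}{w_{\lambda,1}(j)}=\Big(\frac ar\Big)^j\Big(\frac{1-a}{1-r}\Big)^{n-j}$$
is nonnegative and nonincreasing in $j$. At $j=nq$, its logarithm is concave in $v$, equals $0$ at $v=0$ and equals $x$ at $v=v_f$. That logarithm is therefore at least $xv/v_f\ge xe^{-1/x}\ge x-1$. By (2),
$$e^{x-1}\,T_{1+v}\big(e^{-\eta K_f}\mathbf 1\{K_f\le nq_f\}\big)\le e^{-\eta K_f}.$$
Integrate over the classifiers belonging to the interval, and apply Lemma 1 with the point mass $e^{x-1}$ at $1+v$. Each interval contributes at most $e^{1-x}$, which proves the first inequality. The second follows from the Mills ratio bound $e^{-x}\le\sqrt{2\pi}(1+t_\delta)\delta$. ∎

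For $\gamma=O(\sqrt n)$ and fixed $\delta$, the factor multiplying $\delta$ is bounded in $n$. For $\gamma\le n$ it grows at most like $\ln n$. It cannot be replaced by a universal constant.

**Theorem 5.** *For every integer $M\ge2$ there are $n,\gamma,\delta$ and a problem on which CDP satisfies $\mathbb P\{L(\boldsymbol F)\ge U(\boldsymbol K,\delta)\}\ge M\delta/5$.*

*Proof.* Choose $x_0>0$ and $0<q_j<p_j<1$, for $j=1,\dots,M$, such that $\mathtt{kl}[q_j\|p_j]=x_0$ and the numbers $v_j=(p_j-q_j)/(p_j(1-p_j))$ satisfy $v_j\ge M^4v_l$ for $l<j$. This is possible with rapidly decreasing $p_j$, because $v_j\sim\sqrt{2x_0/(p_j(1-p_j))}$ as $x_0\to0$.

We keep $\gamma$ fixed and let $n\to\infty$. Put $\delta=e^{-nx_0}$, $k_j=\lfloor nq_j\rfloor$, $\lambda_j=U(k_j,\delta)$ and $r_j=\varphi_\eta(\lambda_j)$. By Theorem 2, both $r_j$ and $\lambda_j$ tend to $p_j$.

Each example contains a variable $\xi$ uniform on $\{1,\dots,M\}$. Let $\psi_j=M\mathbf 1\{\xi=j\}-1$ and $d_j=(\gamma Mv_j)^{-1/2}$. There are $M$ groups of $n$ classifiers. Given $\xi$, all classifiers err independently, those of group $j$ with probability $\lambda_j+d_j\psi_j$. We take $\gamma$ large enough for these numbers to lie in $(0,1)$ for all large $n$.

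For $g$ in group $l$ write $w_g=w_{\lambda_l,1}(K_g)\le e^\gamma$. Choose $\mu$ so that the posterior probability of $g$ is $2^{-l}w_g/(nH)$, where $H=n^{-1}\sum_l2^{-l}\sum_{g\in\text{group }l}w_g$. For any $f$ in group $j$, symmetry and Jensen's inequality give
$$\mathbb P\{\boldsymbol F\in\text{group }j,\ \boldsymbol K=i\}=2^{-j}b(i;r_j)\,\mathbb E[H^{-1}\mid K_f=i]\ge\frac{2^{-j}b(i;r_j)}{\mathbb E[H\mid K_f=i]}.$$

For $g\ne f$ in group $l$, the losses of $f$ and $g$ have covariance $d_jd_l\,\mathbb E[\psi_j\psi_l]$. The conditional mean of one loss given the other is affine, since the losses are binary. Applying $1+t\le e^t$ on each example, we obtain
$$\mathbb E[w_g\mid K_f=i]\le\exp\Big(\frac{\theta\,d_jd_l\,\mathbb E[\psi_j\psi_l]\,(n\lambda_j-i)}{(1-\theta\lambda_l)\lambda_j(1-\lambda_j)}\Big).$$
Uniformly over $k_j-\sqrt n\le i\le k_j$, the exponent tends to $\sqrt{v_j/v_l}\;\mathbb E[\psi_j\psi_l]/M$. Here $\mathbb E[\psi_j\psi_l]$ is $M-1$ for $l=j$ and $-1$ otherwise. The limit is thus at most $-M$ for $l<j$, at most $1$ for $l=j$, and negative for $l>j$. The term $g=f$ contributes at most $e^\gamma/n$ to $H$. Hence
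$$\mathbb E[H\mid K_f=i]\le e^{-M}+(e+1)2^{-j}+o(1)\le(e+2)2^{-j}+o(1).$$

These values of $i$ carry a fraction $1-o(1)$ of $B(k_j;r_j)=\delta$, because $b(i-1;r_j)/b(i;r_j)$ is at most a constant less than one for $i\le k_j$. On them the bound fails, since $U(i,\delta)\le\lambda_j$. As $e+2<5$, each group contributes at least $\delta/5$ for large $n$. ∎

## 4 Discussion

A numerical example shows the size of the gain. Take $n=10^4$, $\gamma=2000$, $k=1000$ training errors and confidence $95\%$. The result of [2] does not apply, since at this confidence it requires $\gamma$ to be at most about $101$.

| Method | Risk bound |
|---|---|
| Maurer's additive bound [5] | 0.312 |
| Optimal use of privacy (Theorem 1) | 0.149 |
| Corollary 1, all error counts at once, $\delta_i=0.05/(2n)$ | 0.136 |
| Corollary 1, $k$ fixed in advance | 0.127 |
| Lower limit for any nondecreasing bound | 0.125 |

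For $k=0$ our bound is exact. With $n=\gamma=1000$ and confidence $95\%$, it is $0.0081$, against $0.0217$ from privacy.

More generally, fix $\eta$, $p$ and $k/n$ with $\varphi_{2\eta}(p)<k/n<r=\varphi_\eta(p)$, and let $n$ grow. The privacy bound on the overfitting probability tends to one. Theorem 3 shows that this probability is exponentially small, and determines its worst case up to a factor $1+O(n^{-1/2})$. Even the Chernoff bound with the correct parameter, $e^{-n\,\mathtt{kl}[k/n\|r]}$, is too large by a factor of order $\sqrt n$. When $\gamma$ is of order $\sqrt n$ or smaller and the confidence is moderate, Theorem 1 can still be preferable, because it has no prefactor.

Two questions remain open. The first is whether $P^*=\beta$ holds exactly for small $\beta$ and $k\ge1$. The second is the true order of the factor paid for covering all error counts at once, which Theorems 4 and 5 show to be at most polylogarithmic for $\gamma\le n$, but unbounded.
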